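\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\emph{#1~~}}

\title{Acyclic preference systems\\ in normed spaces of logarithmic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gai, Lebedev, Mathieu, de Montgolfier, Reynier and Viennot proved that every
acyclic preference system is induced by symmetric marks. We show that these
marks can be taken to be distances in a normed space of dimension
$\lceil\log_2\chi\rceil+2$, where $\chi$ is the chromatic number of the finite
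acceptance graph. The norm is specially constructed, but depends only on the
dimension. With the Euclidean norm, the dimension can be linear in the number
of peers.

Our bound has the right order on every acceptance graph: some acyclic system on
that graph needs dimension $\log_3\chi-O(\log\log\chi)$, whatever the norm. On
the complete graph with $n$ peers, the worst-case dimension lies between
$\lfloor\log_2 n\rfloor$ and $\lceil\log_2(n-1)\rceil+1$, and independent
uniform symmetric marks need dimension $\log_2 n-O(\log\log n)$ with high
probability.

\medskip\noindent\textbf{Key-words:} acyclic preferences, stable matchings,
ordinal embeddings, normed spaces, antipodal sets, chromatic number
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A peer that can maintain only a few connections has to rank its possible
partners. When the rankings contain no preference cycle, the resulting
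$b$-matching problem has a unique stable configuration. The main theorem of Gai
et al.~\cite{gai} identifies these acyclic systems: they are exactly the systems
obtained by giving one mark to each acceptable pair.

The usual examples of such marks, latency and proximity in a virtual space, are
modeled by distances between points with few coordinates. A general symmetric
matrix has no such structure. It is therefore natural to ask how many
coordinates are needed before distances account for all acyclic systems.

\paragraph{Previous work}
Acyclic systems also appear as roommates instances with globally ranked
pairs~\cite{almo}. Their geometric representation belongs to the theory of
ordinal embeddings, where the norm is usually Euclidean. Every strict order on
the pairs of $n\ge3$ points is realized in Euclidean dimension $n-2$; see
Almendra-Hern\'andez and Mart\'inez-Sandoval~\cite{ams}, and~\cite{mmrr} for the
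earlier history. Dimension $(\frac12-o(1))n$ can be necessary, as shown by Bilu
and Linial~\cite{bl} for orders and by Chatziafratis and Indyk~\cite{ci} for
preference lists. On a graph of arboricity $a$, Euclidean dimension $4a$
suffices, by a construction of Avdiukhin et al.~\cite{acfy}. Maldonado et
al.~\cite{mmrr} show that order $a$ is needed to realize all orders on the
edges. Zeitlin and Coupette~\cite{zc} study rankings of alternatives by voters
under other prescribed norms.

Choosing the norm freely does not give a sublinear dimension if the values of
the distances must be kept, as Matou\v sek proved~\cite{mat}. On the other hand,
Nasz\'odi and Taschuk~\cite{nt} found a convex body in $\RR^3$ whose homothets
have infinite VC-dimension, so a well chosen body can hold much combinatorial
information. The closest precursors of our construction are Petty's
correspondence between antipodal and equilateral sets~\cite{petty}, the strictly
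antipodal clusters of Barvinok, Lee and Novik~\cite{bln}, and the acute sets of
Gerencs\'er and Harangi~\cite{gh}.

\paragraph{Contribution}
We strengthen the equivalence of~\cite{gai}: for each $d\ge3$, one norm on
$\RR^d$ represents all acyclic systems on all finite acceptance graphs of
chromatic number at most $2^{d-2}$. We then prove lower bounds that hold even if
the norm is chosen after the preferences. Let $D(G)$ be the worst-case dimension
on the graph $G$ with this freedom. For every $G$ with $\chi=\chi(G)\ge3$,
\begin{equation}\label{eq:main}
\log_3\chi-6\log_3\log_3\chi-7\;\le\;D(G)\;\le\;\lceil\log_2\chi\rceil+2 ,
\end{equation}
and for every $n\ge2$,
\[
\lfloor\log_2 n\rfloor\;\le\;D(K_n)\;\le\;\lceil\log_2(n-1)\rceil+1 .
\]
Since $\chi\le2a$, a change of norm thus replaces the Euclidean bounds $n-2$ and
$4a$ by $\log_2n+O(1)$ and $\log_2a+O(1)$. The lower bound in~\eqref{eq:main}
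does not involve the number of peers, and it applies to graphs of arbitrarily
large girth. Finally, we show that independent uniform marks on $K_n$ are, with
high probability, within $O(\log\log n)$ of the worst case.

\paragraph{Roadmap}
Section~\ref{sec:def} sets up the model. Section~\ref{sec:equiv} constructs the
norm. Section~\ref{sec:complete} treats complete acceptance graphs, and
Section~\ref{sec:all} gives the lower bound for all graphs. Random marks are the
subject of Section~\ref{sec:random}. Section~\ref{sec:disc} lists what remains
open, before the conclusion in Section~\ref{sec:conc}.

\section{Definition and basic properties of distance preferences}\label{sec:def}

\subsection{Definitions and modeling assumptions}

\paragraph{Acceptance graph}
The peers are the vertices of a finite simple graph $G=(V,E)$ with at least one
edge. Its edges are the acceptable pairs. We write $\chi(G)$ for its chromatic
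number and $\omega(G)$ for the size of its largest clique.

\paragraph{Preference system}
An instance $L$ on $G$ gives each peer a strict total order on its neighbors.

\paragraph{Acyclic preferences}
An instance is acyclic if $G$ has no cycle, of length at least three, along
which every peer prefers the next peer to the previous one. These instances form
the set $\mA(G)$.

\paragraph{Symmetric preferences}
Symmetric marks are a function $m:E\to\RR$ that takes different values on edges
sharing a peer. They induce the instance in which $p$ prefers $q$ to $r$ when
$m(pq)<m(pr)$. These instances form the set $\mS(G)$.

\paragraph{Distance preferences}
Let $X$ be a real normed space. A \emph{placement} is a map $p\mapsto x_p$ from
$V$ to $X$. It gives the edge $e=pq$ the length $\ell(e)=\|x_p-x_q\|$. The
placement \emph{realizes} $L$ if $\ell(pq)<\ell(pr)$ whenever $p$ prefers $q$ to
$r$. The instances that can be realized in $X$ form the set $\mD_X(G)$.

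\paragraph{Dimension}
We denote by $\dim L$ the least $d\ge1$ such that $L$ can be realized in some
normed space of dimension $d$. It can then be realized in every larger
dimension. We put $D(G)=\max_{L\in\mA(G)}\dim L$.

\subsection{Basic properties}

Theorem~1 of~\cite{gai} states that the acyclic instances are exactly the
symmetric ones. The lengths in a realization are symmetric marks, so for every
$X$,
\begin{equation}\label{eq:gai}
\mD_X(G)\subseteq\mS(G)=\mA(G).
\end{equation}

\paragraph{Subgraphs}
If $H$ is a subgraph of $G$, then $D(H)\le D(G)$. Indeed, symmetric marks on $H$
extend to $G$ by giving new distinct values to the other edges, and realizations
restrict to $H$.

\paragraph{Chains}
A \emph{chain} is a sequence of edges with strictly increasing marks, in which
consecutive edges share a peer. In every realization of the induced instance,
lengths strictly increase along a chain. Our lower bounds use chains to compare
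edges that have no peer in common.

\section{Acyclic and distance preferences equivalence}\label{sec:equiv}

The inclusion in~\eqref{eq:gai} becomes an equality for a suitable space of
small dimension.

\begin{Thm}\label{th:upper}
For every $d\ge3$ there is a $d$-dimensional normed space $X_d$ such that, for
every acceptance graph $G=(V,E)$ with $\chi(G)\le2^{d-2}$,
\[
\mA(G)=\mS(G)=\mD_{X_d}(G).
\]
More precisely, for every such $G$ and every $m:E\to\ZZ_{\ge0}$, there are
$\delta>0$ and an injective placement in $X_d$ with $\ell(e)=1+\delta m(e)$ for
all $e\in E$. In particular, $D(G)\le\lceil\log_2\chi(G)\rceil+2$ for every
acceptance graph.
\end{Thm}

Two distinct points of a set $\Gamma\subset\RR^d$ are \emph{strictly antipodal
in $\Gamma$} if some linear form has one of them as its unique maximizer on
$\Gamma$ and the other as its unique minimizer. The proof has two steps.
Lemma~\ref{lem:norm} shows that the lengths of strictly antipodal pairs can be
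adjusted independently. Lemma~\ref{lem:arcs} then supplies one arc for each
color, so that all pairs of different colors are strictly antipodal.

The first step perturbs the norm that Petty~\cite{petty} uses to make an
antipodal set equilateral.

\begin{Lem}\label{lem:norm}
Let $\Gamma\subset\RR^d$ be compact, and let $Y\subseteq\Gamma$ be a set all of
whose points are isolated in $Y$. Let $\mathcal E$ be a nonempty, possibly
infinite, set of pairs of points of $Y$, each strictly antipodal in $\Gamma$.
There are numbers $\mu_e>0$, for $e\in\mathcal E$, with the following property.
For every choice of $r_e\in[1,1+\mu_e]$, some norm on $\RR^d$ satisfies
$\|y-y'\|=r_e$ for all $e=\{y,y'\}\in\mathcal E$.
\end{Lem}

\begin{proof}
For $e=\{y,y'\}$, put $v_e=y-y'$. Take a linear form $\varphi_e$ with unique
maximizer $y$ and unique minimizer $y'$ on $\Gamma$, scaled so that
$\varphi_e(v_e)=1$. Both points are isolated in the closure
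$\overline Y\subseteq\Gamma$. Hence
$(\overline Y\times\overline Y)\setminus\{(y,y'),(y',y)\}$ is compact. The
function $(z,z')\mapsto|\varphi_e(z-z')|$ is less than $1$ on this set, so it is
at most $1/(1+\mu_e)$ there, for some $\mu_e>0$.

Given the numbers $r_e$, let $K$ be the closed convex hull of the vectors
$\pm v_e/r_e$. It is compact and symmetric, so it is the unit ball of a norm on
its linear span, and $\|v_e\|\le r_e$. For $f\ne e$ we have
\[
|\varphi_e(v_f/r_f)|\le\frac1{1+\mu_e}\le\frac1{r_e}.
\]
Thus $|\varphi_e|\le1/r_e$ on $K$, which gives
$\|v_e\|\ge r_e\varphi_e(v_e)=r_e$. If $K$ does not span $\RR^d$, extend the
norm by a direct sum.
\end{proof}

For the second step, put $s=d-2$, $k=2^s$ and $\rho=1/(100k^2)$. List the
vertices of the cube $\{-1,1\}^s$ as $\sigma_1,\dots,\sigma_k$. For
$1\le c\le k$, let $u_c=(1,c)\in\RR^2$, and define
\[
\gamma_c(z)=\bigl((1-z^2)\sigma_c,\;z\,u_c\bigr)\in\RR^s\times\RR^2,
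\qquad z\in I_c=[\rho^c,2\rho^c].
\]
The arcs $\Gamma_c=\gamma_c(I_c)$ are pairwise disjoint. Let $\Gamma$ be their
union. Moving the vertices of a cube inwards by about $z^2$ and sideways by
about $z$, at widely separated scales, is the idea of Gerencs\'er and
Harangi~\cite{gh}. Here each vertex has its own sideways direction, and this
lets a whole arc replace a point.

\begin{Lem}\label{lem:arcs}
Any two points on different arcs are strictly antipodal in $\Gamma$.
\end{Lem}

\begin{proof}
Let the points be $\gamma_a(t)$ and $\gamma_b(t')$ with $a<b$, so that
$t'\le2\rho t$. Let $J$ be the set of coordinates where $\sigma_a$ and
$\sigma_b$ differ. Define two linear forms on $\RR^s$ by
\[
f(y)=\frac1{|J|}\sum_{i\in J}\sigma_{a,i}\,y_i,
\qquad
g(y)=-\frac1s\sum_{i\notin J}\sigma_{a,i}\,y_i .
\]
On the vertices of the cube, each form takes values in $[-1,1]$, and its
distinct values differ by at least $2/s$. We have $f(\sigma_a)=1$ and
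$f(\sigma_b)=-1$. The minimum of $g$ on the cube is
$g(\sigma_a)=g(\sigma_b)\le0$. Put
\[
F_c=f(\sigma_c)+\tfrac{t^2}{4}\,g(\sigma_c).
\]
Then $|F_c|\le\frac54$ for all $c$, while $\frac34\le F_a\le1$ and $F_b\le-1$.

Since $u_a$ and $u_b$ are independent, there is a linear form $\psi$ on $\RR^2$
with $\psi(u_a)=2tF_a$ and $\psi(u_b)=2t'F_b$. Both values are at most $2t$ in
absolute value. As $\psi_c=\psi(u_c)$ is an affine function of $c$, we get
$|\psi_c|\le4kt$ for all $c$. Consider the linear form
$\varphi(y,w)=f(y)+\frac{t^2}4g(y)+\psi(w)$. It satisfies
\[
\varphi(\gamma_c(z))=F_c(1-z^2)+\psi_cz ,
\]
and in particular
\[
\varphi(\gamma_a(z))=F_a\bigl(1+t^2-(z-t)^2\bigr),\qquad
\varphi(\gamma_b(z))=F_b\bigl(1+t'^2-(z-t')^2\bigr).
\]
So $\gamma_a(t)$ is the unique maximizer on $\Gamma_a$, with value at least
$F_a+\frac34t^2$. Likewise $\gamma_b(t')$ is the unique minimizer on $\Gamma_b$,
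with value at most $F_b$.

We now examine the other arcs. All parameters are at most $2\rho$, so
\[
|\varphi(\gamma_c(z))-f(\sigma_c)|\le(1+5+16k)\rho^2<1/s .
\]
Hence the maximum on $\Gamma$ can only be attained where $f(\sigma_c)=1$, and
the minimum only where $f(\sigma_c)=-1$. In both cases $|F_c|\ge\frac34$, and
$F_c$ has the sign of $f(\sigma_c)$. For such an index $c\ne a$ and for
$z\in I_c$, we claim that
\begin{equation}\label{eq:scale}
|\psi_c|z-|F_c|z^2<\frac{t^2}{4s}.
\end{equation}
If $c<a$, then $z\ge t/(2\rho)$, and the left side is negative. If $c>a$, then
$z\le2\rho t$, and the left side is at most $8k\rho t^2<t^2/(4s)$.

Suppose that $f(\sigma_c)=1$ and $c\ne a$. Then $F_c\le F_a+t^2/2$,
and~\eqref{eq:scale} gives
\[
\varphi(\gamma_c(z))<F_a+\tfrac34t^2\le\varphi(\gamma_a(t)).
\]
Suppose that $f(\sigma_c)=-1$ and $c\ne b$. Then $c\neq a$, and $\sigma_c$
differs from $\sigma_b$ in a coordinate outside $J$. So
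$F_c\ge F_b+t^2/(2s)$, and~\eqref{eq:scale} gives
\[
\varphi(\gamma_c(z))>F_b\ge\varphi(\gamma_b(t')).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $Y$ consist of the points $\gamma_c(\rho^c(1+1/j))$, for $1\le c\le k$ and
integers $j\ge1$. Each of them is isolated in $Y$. Let $\mathcal E$ be the set
of pairs of points of $Y$ on different arcs. By Lemma~\ref{lem:arcs}, we may
apply Lemma~\ref{lem:norm} and obtain numbers $\mu_e>0$.

Up to isomorphism, there are countably many pairs $(G,m)$ with $\chi(G)\le k$
and $m:E\to\ZZ_{\ge0}$. Treat them one after another. For each pair, take a
proper $k$-coloring of $G$, and place the peers of color $c$ at distinct unused
points of $Y\cap\Gamma_c$. The edges of $G$ become elements of $\mathcal E$.
They are finitely many, so some $\delta>0$ satisfies $\delta m(e)\le\mu_e$ for
all of them. Set $r_e=1+\delta m(e)$ on these edges.

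No element of $\mathcal E$ receives two values. Give the value $1$ to those that
receive none. Lemma~\ref{lem:norm} now yields a single norm with all the
prescribed lengths, and this defines $X_d$.

By~\eqref{eq:gai}, an acyclic instance is induced by symmetric marks. We may
replace these marks by their ranks, which are integers. The corresponding
placement realizes the instance.
\end{proof}

\section{Complete acceptance graphs}\label{sec:complete}

When all pairs are acceptable, the dimension can be located among three
consecutive integers.

\begin{Thm}\label{th:complete}
For every $n\ge2$,
\[
\lfloor\log_2n\rfloor\le D(K_n)\le\lceil\log_2(n-1)\rceil+1 .
\]
Consequently $D(G)\ge\lfloor\log_2\omega(G)\rfloor$ for every acceptance graph
$G$.
\end{Thm}

For the lower bound we split the peers into two groups, and force all pairs
across the groups to be shorter than all pairs within a group. Bilu and
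Linial~\cite{bl} use this order in Euclidean space. For a general norm we
combine it with a two-set version of the volume argument of F\"uredi, Lagarias
and Morgan~\cite{flm}.

\begin{Lem}\label{lem:vol}
Let $A$ and $B$ be two sets of $N$ points, not necessarily disjoint, in a
$d$-dimensional normed space. Suppose that distinct points of the same set are
at distance at least $1$, and that $\|a-b\|\le r$ for all $a\in A$ and $b\in B$.
Then $N\le(1+r)^d$.
\end{Lem}

\begin{proof}
Let $K$ be the open unit ball, and normalize volume so that $\vol K=1$. The sets
$A'=A+\frac12K$ and $B'=B+\frac12K$ both have volume $N2^{-d}$, and
$A'-B'\subseteq(1+r)K$. The Brunn--Minkowski inequality gives
\[
1+r\ge\vol(A'-B')^{1/d}\ge\vol(A')^{1/d}+\vol(B')^{1/d}=N^{1/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
By~\cite[Corollary~2]{gh}, $\RR^d$ contains a set of $2^{d-1}+1$ points in which
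all pairs are strictly antipodal. Take it as both $\Gamma$ and $Y$ in
Lemma~\ref{lem:norm}. If $n\le2^{d-1}+1$, then for any nonnegative marks $m$ on
$K_n$ and for small $\delta>0$, we obtain a norm and a placement with lengths
$1+\delta m(e)$. This proves the upper bound.

For the lower bound it suffices to show that $D(K_{2N})>d$ when $N=2^d$ and
$d\ge1$. Name the peers $a_1,\dots,a_N,b_1,\dots,b_N$, and put
\[
m(a_ib_j)=i+j,\qquad m(a_ia_j)=m(b_ib_j)=4N+1-i-j .
\]
The marks at each peer are distinct, so they induce an acyclic instance. In any
realization we have
\begin{align*}
\ell(a_ib_j)&\le\ell(a_ib_N)\le\ell(a_Nb_N)&&\text{for all }i,j,\\
\ell(a_ia_j)&\ge\ell(a_ia_N)>\ell(a_Nb_N)&&\text{for }i<j,
\end{align*}
and likewise $\ell(b_ib_j)>\ell(a_Nb_N)$. Rescale so that the shortest edge
within a group has length $1$. Then $r=\ell(a_Nb_N)<1$. In dimension $d$,
Lemma~\ref{lem:vol} would give $N\le(1+r)^d<2^d$, a contradiction.
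\end{proof}

By Theorems~\ref{th:upper} and~\ref{th:complete}, $D(G)=\log_2\chi(G)+O(1)$
whenever $\chi(G)=\omega(G)$. They also settle the case of lists of length at
most $\Delta\ge1$: whatever the number of peers, dimension
$\lceil\log_2(\Delta+1)\rceil+2$ suffices, while $K_{\Delta+1}$ requires
$\lfloor\log_2(\Delta+1)\rfloor$.

\section{Arbitrary acceptance graphs}\label{sec:all}

A graph of large chromatic number may contain no triangle, and then
Theorem~\ref{th:complete} says nothing. We show that its chromatic number alone
forces a large dimension.

\begin{Thm}\label{th:lower}
Let $d\ge1$ be an integer. Every acceptance graph $G$ with
$\chi(G)\ge1250\,d^6\,3^d$ carries an acyclic instance that cannot be realized
in any normed space of dimension $d$.
\end{Thm}

We first show that a graph whose edges have nearly equal lengths needs few
colors (Lemma~\ref{lem:color}). We next find two sets of edges such that the
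second can never be entirely much longer than the first (Lemma~\ref{lem:pinch}).
Preferences can force many subgraphs of large chromatic number to lie, one after
another, between these two sets (Lemma~\ref{lem:order}). One of these subgraphs
must then have nearly equal lengths.

Coloring bounds of the following type go back to Larman and Rogers~\cite{lr}.
See~\cite{kup} for general norms and~\cite{bvr,dav} for recent probabilistic
arguments in the Euclidean case. Our proof uses the first-center rule from the
random partitions of C\u alinescu, Karloff and Rabani~\cite{ckr}.

\begin{Lem}\label{lem:color}
If a graph $H$ has a placement in a $d$-dimensional normed space with all edge
lengths in $[1,1+1/d]$, then $\chi(H)\le15d^23^d$.
\end{Lem}

\begin{proof}
Using an Auerbach basis, choose coordinates in which
$\|v\|_\infty\le\|v\|\le d\|v\|_\infty$. Round all coordinates to the nearest
multiple of $1/(10d^2)$. Each point moves by at most $1/(20d)$. Put
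\[
r=\frac12-\frac1{10d},\qquad R=\frac32+\frac1d .
\]
After rounding, all edge lengths lie in $(2r,R-r]$.

Project to the torus $\RR^d/6\ZZ^d$, with the quotient distance. Nonzero vectors
of $6\ZZ^d$ have norm at least $6>2R$. So the projection preserves the edge
lengths and the volumes of balls of radius at most $R$. The peers occupy at most
$(60d^2)^d<\exp(5d^2)$ positions.

Draw independent uniform points $z_1,z_2,\dots$ in the torus. Call a position
$y$ \emph{selected} if the first $z_i$ within distance $R$ of $y$ is within
distance $r$ of $y$. This event has probability
\[
(r/R)^d=3^{-d}\Bigl(1-\frac1{5d}\Bigr)^d\Bigl(1+\frac2{3d}\Bigr)^{-d}
\ge\tfrac45\exp(-\tfrac23)\,3^{-d}>3^{-d-1}.
\]
Suppose that the two ends $y,y'$ of an edge are selected, through $z_i$ and
$z_{i'}$ respectively. Then $z_i$ is within distance $r+(R-r)=R$ of $y'$, so
$i'\le i$. By symmetry $i=i'$. The edge then has length at most $2r$, which is
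false. Hence the peers at selected positions form an independent set.

Repeat the experiment $15d^23^d$ times independently. A given position is never
selected with probability at most $\exp(-5d^2)$. So, with positive probability,
the independent sets obtained cover all peers.
\end{proof}

The next lemma is what makes Theorem~\ref{th:lower} independent of the number of
peers. It uses the sparsification theorem of Batson, Spielman and
Srivastava~\cite[Theorem~1.1]{bss}, with their parameter equal to $4$: for every
graph $(V,E_0)$ on $n$ vertices, there are a set $E^-\subseteq E_0$ of at most
$4(n-1)$ edges and weights $w_e\ge0$ such that, for all $\xi\in\RR^V$,
\begin{equation}\label{eq:bss}
\sum_{pq\in E_0}(\xi_p-\xi_q)^2\le\sum_{pq\in E^-}w_{pq}(\xi_p-\xi_q)^2
\le9\sum_{pq\in E_0}(\xi_p-\xi_q)^2 .
\end{equation}

\begin{Lem}\label{lem:pinch}
Let $(V,E_0)$ be a graph with $n\ge2$ vertices and at least $5(n-1)$ edges.
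There is a partition of $E_0$ into nonempty sets $E^-$ and $E^+$ such that every
placement in every $d$-dimensional normed space satisfies
\[
\min_{e\in E^+}\ell(e)\le7\sqrt d\,\max_{e\in E^-}\ell(e).
\]
\end{Lem}

\begin{proof}
Take $E^-$ as in~\eqref{eq:bss}, and let $E^+=E_0\setminus E^-$. Then
$|E^+|\ge|E_0|/5$, and $E^-$ is nonempty by the left inequality. Apply the right
inequality to the indicator of each vertex and add the results. This gives
$\sum_{e\in E^-}w_e\le9|E_0|$.

By John's theorem, the space has a Euclidean norm $|\cdot|$ with
$|v|\le\|v\|\le\sqrt d\,|v|$. Applying the left inequality of~\eqref{eq:bss} to
each coordinate in an orthonormal basis, we get
\[
\frac{|E_0|}5\min_{E^+}\ell^2
\le d\sum_{pq\in E_0}|x_p-x_q|^2
\le d\sum_{pq\in E^-}w_{pq}|x_p-x_q|^2
\le9d\,|E_0|\max_{E^-}\ell^2 .
\]
The claim follows since $\sqrt{45}<7$.
\end{proof}

\begin{Lem}\label{lem:order}
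Let $F_0,\dots,F_h$ be disjoint sets of edges of $G$. Suppose that the remaining
edges contain $2h$ edge-disjoint spanning trees of $G$. Then there is an acyclic
instance on $G$ whose realizations all satisfy $\ell(e)<\ell(f)$ whenever
$e\in F_i$, $f\in F_j$ and $i<j$.
\end{Lem}

\begin{proof}
Name the trees $T_1,T_1',\dots,T_h,T_h'$, and root them all at the same peer.
Give distinct increasing marks to the edges, block by block, in the order
\[
F_0,\ T_1,\ T_1',\ F_1,\ T_2,\ T_2',\ \dots,\ T_h,\ T_h',\ F_h,
\]
and then to all other edges. Inside $T_j$, list the edges by nonincreasing
depth. Inside $T_j'$, list them by nondecreasing depth. The induced instance is
acyclic by~\eqref{eq:gai}.

Let $e\in F_i$ and $f\in F_j$ with $i<j$. Start with $e$, follow $T_j$ from an
end of $e$ to the root, follow $T_j'$ from the root to an end of $f$, and finish
with $f$. This sequence is a chain, so $\ell(e)<\ell(f)$.
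\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put
\[
q=15d^23^d+1,\qquad k=3d^2,\qquad t=2(k+1)+5 .
\]
Then $2tkq\le2\cdot13d^2\cdot3d^2\cdot16d^23^d\le\chi(G)$.

We may replace $G$ by a minimal subgraph with the same chromatic number. Such a
critical graph is $(\chi(G)-1)$-edge-connected~\cite{dirac}, hence
$2t$-edge-connected. By the theorem of Nash-Williams and Tutte~\cite{nw,tutte},
every $2t$-edge-connected graph has $t$ edge-disjoint spanning trees. Fix such
trees, and let $U$ be their union.

Every subgraph of $U$ has a vertex of degree less than $2t$, so $\chi(U)\le2t$.
Let $H$ be obtained from $G$ by deleting the edges of $U$. From
$\chi(G)\le\chi(U)\chi(H)$ we get $\chi(H)\ge kq$. Take an optimal coloring of
$H$, and form $k$ disjoint groups of $q$ color classes. They induce
vertex-disjoint subgraphs $H_1,\dots,H_k$ of $H$. Each has chromatic number $q$,
since otherwise the coloring could be improved.

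Apply Lemma~\ref{lem:pinch} to the union of five of the trees, obtaining $E^-$
and $E^+$. Then apply Lemma~\ref{lem:order}, with the other $2(k+1)$ trees, to
\[
F_0=E^-,\qquad F_i=E(H_i)\quad(1\le i\le k),\qquad F_{k+1}=E^+ .
\]
Suppose that the resulting instance is realized in dimension $d$. Let
$\lambda_i$ be the largest length in $F_i$. The lengths of the edges of $H_i$
lie in $(\lambda_{i-1},\lambda_i]$, and
\[
\lambda_0<\lambda_1<\dots<\lambda_k<\min_{E^+}\ell\le7\sqrt d\,\lambda_0 .
\]
In particular $\lambda_0>0$. Since $(1+1/d)^k\ge8^d\ge7\sqrt d$, some
$i\in\{1,\dots,k\}$ satisfies $\lambda_i\le(1+1/d)\lambda_{i-1}$. After
rescaling, Lemma~\ref{lem:color} gives $\chi(H_i)<q$, a contradiction.
\end{proof}

To deduce the lower bound in~\eqref{eq:main}, let $d=D(G)$ and
$\chi=\chi(G)\ge3$. Theorem~\ref{th:lower} gives $\log_3\chi<d+6\log_3d+7$. This
implies the bound when $d\le\log_3\chi$, and the bound is trivial otherwise.

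Theorems~\ref{th:upper} and~\ref{th:lower} also give a characterization. A class
of acceptance graphs admits one finite-dimensional normed space realizing all
its acyclic instances if and only if its chromatic numbers are bounded.

\section{Dimension of random symmetric preferences}\label{sec:random}

The instance used in Theorem~\ref{th:complete} is highly structured. Random
symmetric marks, one of the models simulated in~\cite{gai}, need almost the same
dimension.

\begin{Thm}\label{th:random}
Let $L$ be induced by independent uniform marks in $[0,1]$ on the edges of
$K_n$. With probability tending to $1$ as $n\to\infty$,
\[
\log_2n-6\log_2\log_2n<\dim L\le\lceil\log_2(n-1)\rceil+1 .
\]
\end{Thm}

As in~\cite{bl,mat}, we count sign patterns. Warren's theorem~\cite{warren}
states that $M$ real polynomials of degree at most $d$ in $N\le M$ variables
have at most $(4\mathrm{e}dM/N)^N$ sign patterns without zeros. The norm is
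unknown, so we apply this bound to linear relations between edge vectors, which
constrain all norms at once.

\begin{proof}
The upper bound is in Theorem~\ref{th:complete}. Let $n$ be large and
$d=\lfloor\log_2n-6\log_2\log_2n\rfloor$. We show that $\dim L>d$ with
probability tending to $1$.

\paragraph{Relations}
Orient the edges arbitrarily. For a placement in $\RR^d$ and $e=pq$, put
$v_e=x_p-x_q$. Consider a pair $(e,F)$, where $F$ is a set of $d$ edges and
$e\notin F$. Call it a \emph{relation} if $(v_f)_{f\in F}$ is a basis and
$v_e=\sum_{f\in F}\alpha_fv_f$ with $\sum|\alpha_f|<1$. For every norm, a
relation implies
\begin{equation}\label{eq:rel}
\ell(e)\le\max_{f\in F}\ell(f).
\end{equation}
Let $\Delta$ be the determinant of $(v_f)_{f\in F}$, and let $\Delta_f$ be the
same determinant with $v_f$ replaced by $v_e$. By Cramer's rule, $(e,F)$ is a
relation exactly when the $2^d$ polynomials $\Delta+\sum_{f\in F}\pm\Delta_f$
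all have the same nonzero sign. Over all pairs $(e,F)$, these are at most
$n^{2d+2}$ polynomials of degree at most $d$ in the $nd$ coordinates.

Call a placement \emph{generic} if every $d+1$ of its points are affinely
independent, and if none of these polynomials vanishes, except those that vanish
identically. Generic placements are dense. For a fixed norm, realizations form
an open set, so we only need to exclude generic realizations. By Warren's
theorem, generic placements produce at most $\exp(3nd^2\ln n)$ different sets of
relations.

\paragraph{Many disjoint relations}
In a generic placement, every set $Q$ of more than $2^d$ peers contains all the
edges of some relation. To see this, let $P$ be the convex hull of the vectors
$x_p-x_q$ with $p,q\in Q$. It is the unit ball of a norm in which all distances
within $Q$ are at most $1$. By Lemma~\ref{lem:vol} with $A=B$ and $r=1$, one of
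them is less than $1$. So some edge $e$ within $Q$ has $v_e$ in the interior of
$P$. The ray from $0$ through $v_e$ meets a facet of $P$, at a convex
combination of $d$ affinely independent vertices of that facet. These vertices
are linearly independent, since the hyperplane of the facet avoids $0$. They
have the form $\pm v_f$ for $d$ distinct edges $f\ne e$ within $Q$, and this
gives a relation.

For each possible set of relations, fix a maximal family of relations that are
pairwise edge-disjoint, and let $h$ be its size. By maximality, the graph formed
by its $h(d+1)$ edges on the $n$ peers has no independent set of more than $2^d$
peers. Tur\'an's theorem gives $2h(d+1)/n+1\ge n2^{-d}$. Hence
$h\ge n^22^{-d}/(8d)$.

\paragraph{Random marks}
Put $\delta=1/(4d)$. Say that the marks \emph{violate} $(e,F)$ if
$m(e)>1-\delta$ and $m(f)<1-2\delta$ for all $f\in F$. This has probability
$\delta(1-2\delta)^d\ge1/(8d)$. These events are independent within each of the
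families fixed above. The probability that some family has no violated member is
therefore at most
\[
\exp\Bigl(3nd^2\ln n-\frac{n^22^{-d}}{64d^2}\Bigr).
\]
This tends to $0$, because $n2^{-d}\ge(\log_2n)^6$ and $d\le\log_2n$.

Moreover, except with probability at most $n^2(1-\delta^2/2)^{n-2}=o(1)$, every
ordered pair of distinct peers $p,q$ has a third peer $y$ with
\[
1-2\delta<m(py)<m(yq)<1-\delta .
\]
Assume that both properties hold and that $L$ has a generic realization in
dimension $d$. Some relation $(e,F)$ of this realization is violated. For
$f\in F$, choose an end $p$ of $f$ and an end $q\ne p$ of $e$. With $y$ as
above, $f,py,yq,e$ is a chain. Thus $\ell(f)<\ell(e)$ for all $f\in F$, which
contradicts~\eqref{eq:rel}.
\end{proof}

\section{Discussion and future work}\label{sec:disc}

\paragraph{Constants}
The two sides of~\eqref{eq:main} differ asymptotically by the factor $\log_23$.
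Complete graphs show that the base $2$ in the upper bound is optimal. We have
not determined the best base for a lower bound valid on every graph. Nor have we
determined $D(K_n)$ exactly: Theorem~\ref{th:complete} leaves at most three
values, and at most two when $n$ or $n-1$ is a power of two.

\paragraph{Cost of the representation}
The space $X_d$ is built by enumerating instances, and the differences between
edge lengths can be very small. Our results bound the number of coordinates, and
not their precision or the cost of evaluating the norm. It would be useful to
know how the dimension grows when the lengths compared by a peer must differ by
a prescribed ratio.

\paragraph{Ties}
The precise form of Theorem~\ref{th:upper} allows equal marks. It therefore
reproduces any total preorder on the edges, including ties and comparisons
between disjoint edges. The lower bounds use only strict preferences of
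individual peers, so they hold for this richer problem too.

\section{Conclusion}\label{sec:conc}

The symmetric marks that represent an acyclic system can be chosen to be
distances in a fixed normed space, of dimension logarithmic in the chromatic
number of the acceptance graph. On every graph this dimension is optimal up to a
constant factor, and on complete graphs it is optimal up to an additive
constant.

\end{document}
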